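# Per-Round and $p$-Mean Regret of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-mean regret treats each round of a stochastic bandit problem as a separate agent and penalizes algorithms that leave some agents with low expected reward. Existing algorithms control it with purpose-built exploration phases. We show that unmodified Thompson sampling controls it for all $p\le 1$ at once, without knowing $p$ or the horizon $T$ and without a lower bound on the means.

Our main result is a frequentist guarantee for each individual round. With $k$ arms, rewards in $[0,1]$ and best mean $\mu^*$, the expected regret of round $t$ alone is $\tilde O(\sqrt{k\mu^*/t})$. This holds for every $t$ when $\mu^*$ is bounded away from $1$, and for every instance when $t\ge k^3$. We prove that some such restriction is necessary. We also show that every round has expected reward at least $\mu^*/k^{O(1)}$.

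Consequently, the $p$-mean regret of Thompson sampling exceeds its average regret by only $\tilde O(k^{O(1+|p|)}/T)$. For each fixed $p$ the leading term is $\tilde O(\sqrt{k/T})$, whereas the best previous bound for $p<-1$ is $\tilde O(\sqrt{k^{|p|}/T})$. On Bernoulli instances the algorithm attains the Lai–Robbins constant for every $p$.

## 1 Introduction

A bandit algorithm that assigns treatments to patients serves a different person in each round. If arm $i$ has mean $\mu_i$ and $I_t$ is the arm pulled in round $t$, the person who arrives at time $t$ can expect $m_t=\mathbb E[\mu_{I_t}]$. Average regret depends only on the sum of these values. To account for their distribution, Barman et al. (2023) introduced Nash regret, and Krishna, John, Barik and Tan (2025) generalized it to

$$R_T^p=\mu^*-\Big(\frac1T\sum_{t=1}^T m_t^{\,p}\Big)^{1/p},\qquad p\le1 .$$

The case $p=1$ is average regret, and $p=0$ uses the geometric mean and gives Nash regret. Smaller values of $p$ put more weight on the worst-served rounds.

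A cumulative guarantee does not bound $R_T^p$ for $p\le0$, since one round with $m_t=0$ makes the welfare zero. UCB1 does fail on Nash regret (Barman et al. 2023). Krishna et al. sought a single standard algorithm for all $p$. They retained UCB1 by adding a uniform exploration phase, tuned to $p$ and $T$, and by assuming that no mean is too small. Later work removed this assumption and improved the rates through adaptive exploration phases.

We ask whether a standard algorithm can succeed with no such additions. The natural candidate is the rule that Thompson (1933) proposed for treating patients in sequence. Its cumulative regret is well understood, but cumulative bounds allow its mistakes to concentrate in a few predictable rounds. We therefore bound each $m_t$ separately.

**Table 1.** Bounds on $R_T^p$ for rewards in $[0,1]$ and fixed $p$, up to logarithmic factors.

| Range | Krishna et al. | Best previous bound | Thompson sampling |
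|---|---|---|---|
| $0\le p\le1$ | $\sqrt{k/T}$ | $\sqrt{k/T}$ | $\sqrt{k/T}$ |
| $p=-q,\ 0<q\le1$ | $k^{3/4}T^{-1/4}$ | $\sqrt{k/T}$ | $\sqrt{k/T}+k^{2+6q}/T$ |
| $p=-q,\ q>1$ | $k^{1/2}T^{-1/(4q)}$ | $\sqrt{k^q/T}$ | $\sqrt{k/T}+k^{2+6q}/T$ |

## 2 Our Contributions

All upper bounds concern Thompson sampling with uniform priors.

- **Regret of a single round (Theorem 6).** We bound $\mu^*-m_t$ for every instance and every $t$. The rate $\sqrt{k/t}$ is optimal even for algorithms that only explore before round $t$ (Bubeck, Munos and Stoltz 2009). To our knowledge, this is the first frequentist near-minimax bound for individual rounds of Thompson sampling.
- **A necessary exception (Proposition 8).** When $\mu^*$ is close to $1$, a predictable round $t\approx k^{10/9}$ can have regret $1/\mathrm{polylog}(k)$.
- **A floor for every agent (Theorem 9).** We always have $m_t\ge c\mu^*/k^6$.
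- **All $p$ simultaneously (Theorem 10, Corollary 11).** For $T\ge k^{16}$, the regret is $O(\sqrt{k\log T/T})$ for all $p\ge-c\log T/\log k$. This range is optimal up to the constant $c$. On Bernoulli instances, the regret has the optimal asymptotic constant for every fixed $p$.

The main tool is a supermartingale. The posterior probability that an arm's mean exceeds a level $y$, *conditioned on its exceeding the true mean*, decreases in expectation under any sampling rule. This lets us charge the regret of round $t$ to all earlier rounds.

## 3 Related Work

**Fairness in multi-armed bandits.** Barman et al. (2023) obtained near-optimal Nash regret, including an anytime version. Sarkar, Pandey and Ray Chowdhury (2025) removed the assumption of Krishna et al. on the means. The best previous bound for $p=-q<0$ is $\tilde O(\sqrt{k^{\max(1,q)}/T})$, achieved by UCB-HARE (Sarkar, Dutta and Ray Chowdhury 2026). Their matching lower bound uses Gaussian rewards, so it does not conflict with our results for $[0,1]$. Our bound is smaller for $q>1$ and long horizons, while theirs is smaller for short horizons. Sawarni, Pal and Barman (2023) treat linear bandits, and Ghosh (2026) studies Nash regret along sample paths.

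**$p$-mean welfare and fair division.** Moulin (2004) gives the axiomatic basis of these objectives. Barman, Khan and Maiti (2022) give online allocation rules with guarantees for all $p$ simultaneously.

**Thompson sampling.** Cumulative bounds are due to Kaufmann, Korda and Munos (2012) and Agrawal and Goyal (2017). Lemma 2 is the waiting-time argument from that literature (see Lattimore and Szepesvári 2020, Chapter 36). Han (2026) describes the asymptotic pull counts.

The closest result is that of Sellke and Slivkins (2021). When the means are drawn from the algorithm's own independent priors, they show that its expected reward increases with time, so cumulative bounds imply per-round bounds. We borrow the idea of using monotonicity in this way. On a fixed instance the expected reward need not be monotone, so we need a different monotone quantity.

**Other related work.** Last-iterate guarantees have been studied for elimination algorithms (Liu et al. 2024) and for Tsallis-INF (Zhan et al. 2025).

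## 4 Preliminaries

There are $k\ge2$ arms with rewards in $[0,1]$. Arm $1$ is optimal, and $\mu^*=\mu_1>0$. Write

$$\Delta_i=\mu^*-\mu_i,\qquad r_t=\mu^*-m_t,\qquad v=\mu^*(1-\mu^*).$$

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$. By the power mean inequality, $R^p_T$ is nonincreasing in $p$.

We use two published facts, and only in Corollary 11.

- **Fact A** (Agrawal and Goyal 2017). For $T\ge2$, Thompson sampling satisfies $R^1_T\le C\sqrt{k\log T/T}$.
- **Fact B** (Lai and Robbins 1985; Kaufmann et al. 2012). Consider Bernoulli arms with means in $(0,1)$ and a unique best arm. Thompson sampling satisfies $TR^1_T/\log T\to\sum_{i\ne1}\Delta_i/\mathrm{kl}(\mu_i,\mu^*)$, where $\mathrm{kl}$ is the binary relative entropy. No algorithm with subpolynomial cumulative regret on all such instances has a smaller lower limit.

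## 5 The Thompson Sampling Algorithm

> **Algorithm 1.** Set $S_i=F_i=0$ for all arms. In round $t=1,2,\dots$:
> 1. Draw $\theta_{i,t}\sim\mathrm{Beta}(1+S_i,1+F_i)$ independently for all $i$.
> 2. Pull $I_t=\arg\max_i\theta_{i,t}$ and observe the reward $X_t$.
> 3. With probability $X_t$ increment $S_{I_t}$ (a *success*). Otherwise increment $F_{I_t}$ (a *failure*).

The outcomes of arm $i$ form an i.i.d. Bernoulli$(\mu_i)$ sequence, which we call its *tape*. Let $N_i(t)$ count its pulls before round $t$, and let $\Theta_t=\max_i\theta_{i,t}$. Let $\mathcal F_t$ contain everything before round $t$, and let $\mathcal G_t$ also contain the samples of round $t$.

Suppose the first $n$ entries of tape $i$ contain $S$ successes. The posterior $\pi_{i,n}$ has density proportional to $\ell_{i,n}(x)=x^S(1-x)^{n-S}$. Its tail is

$$\tau_{i,n}(y)=\pi_{i,n}((y,1])=\mathbb P(\mathrm{Bin}(n+1,y)\le S).\tag{1}$$

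### 5.1 Regret Analysis

**Lemma 1 (Posterior ratios).** *Let $A,B\subseteq[0,1]$ be intervals of positive length such that every point of $B$ lies between $\mu_i$ and every point of $A$. Then $\pi_{i,n}(A)/\pi_{i,n}(B)$ is a supermartingale in $n$. For $\mu_i<y<1$, so is*

$$V_{i,n}(y)=\frac{\tau_{i,n}(y)}{\tau_{i,n}(\mu_i)}\in[\tau_{i,n}(y),1].$$

*Proof.* Let $a$ and $b$ be the posterior means conditioned on $A$ and on $B$. A success multiplies the ratio by $a/b$, and a failure multiplies it by $(1-a)/(1-b)$. The expected factor is

$$\mu_i\frac ab+(1-\mu_i)\frac{1-a}{1-b}=1-\frac{(a-b)(b-\mu_i)}{b(1-b)}\le1.\tag{2}$$

For the second claim, take $A=(y,1]$ and $B=(\mu_i,y]$, and apply the concave increasing map $z\mapsto z/(1+z)$. ∎

For point hypotheses, (2) is the classical calculation behind one-sided sequential tests (Wald 1947).

In each round the algorithm reads at most one fresh entry of tape $i$. Hence any nonnegative supermartingale $(Z_n)$ of that tape satisfies, for $s\le t$,

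$$\mathbb E[Z_{N_i(t)}\mid\mathcal G_s]\le Z_{N_i(s)},\qquad \mathbb E[Z_{N_i(t)};\,N_i(t)\ge n]\le\mathbb E Z_n.\tag{3}$$

For the second inequality, reveal the first $n$ entries in advance and follow $Z_{\max(N_i(t),n)}$.

The next four lemmas are proved in Appendix A.

**Lemma 2 (Waiting).** *Let $y<1$. Conditioned on the tapes, the expected number of rounds $s$ with $N_i(s)=n$ and $\Theta_s\le y$ is at most $1/\tau_{i,n}(y)-1$.*

**Lemma 3 (Tails).** *Let $[x,x+\epsilon]\subseteq[0,1]$ and $h\ge9\epsilon^{-2}\max_{b\in[x,x+\epsilon]}b(1-b)$. Let $s$ be a round and $n\ge h$ an integer.*

*(a) If $\mu_i\le x$, then*
$$\mathbb P(\theta_{i,s}>x+\epsilon,\ N_i(s)\ge n)\le\mathbb E[V_{i,N_i(s)}(x+\epsilon);\,N_i(s)\ge n]\le e^{-n/h}.$$

*(b) If $\mu_i\ge x+\epsilon$, then $\mathbb P(\theta_{i,s}\le x,\ N_i(s)\ge n)\le e^{-n/h}$.*

*(c) If $\mu^*\ge x+\epsilon$, the expected number of rounds whose largest sample is at most $x$ is at most $h\log(1+3x/\epsilon)$.*

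Now fix a round $t$ and put

$$w=\mu^*t,\qquad L=\log(e^2+w),\qquad \eta=e^{-L}.$$

For $0<\epsilon\le\mu^*/3$, put

$$y_-=\mu^*-3\epsilon,\qquad y_+=\mu^*+\epsilon,\qquad h(\epsilon)=9(v+3\epsilon)/\epsilon^2.$$

The good event $G(\epsilon)$ is the intersection of two events.

- $G_1$: the winning sample of round $t$ satisfies $\Theta_t>y_-$.
- $G_2$: at least $t/2$ of the rounds $s<t$ satisfy $\Theta_s\le y_+$.

**Lemma 4 (Good event).** *If $t\ge24kh(\epsilon)L$, then $\mathbb P(G(\epsilon)^c)\le8h(\epsilon)L/t$.*

**Lemma 5 (Change of level).** *Suppose that $\epsilon\le v/(8L)$, $(n+1)L\epsilon^2\le v/64$ and $\tau_{i,n}(y_-)\ge\eta^4$. Then $\tau_{i,n}(y_-)\le e^9\tau_{i,n}(y_+)$.*

## 6 Regret Analysis of a Single Round

**Theorem 6.** *For every instance and every $t\ge1$, Thompson sampling satisfies*

$$r_t\le C\sqrt{\frac{k\mu^*L^3}{t}}+C\,\frac{kL^3}{t}\min\Big\{k,\frac1{1-\mu^*}\Big\},\qquad L=\log(e^2+\mu^*t).\tag{4}$$

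*If $\mu^*<1$, then for all sufficiently large $t$,*

$$r_t\le\frac{CL^3}{t}\Big(\frac1{1-\mu^*}+\sum_{i:\Delta_i>0}\frac{\mu^*}{\Delta_i}\Big).\tag{5}$$

Since also $r_t\le\mu^*$, the bound (4) gives $r_t=\tilde O(\sqrt{k\mu^*/t})$ whenever $\mu^*\le0.99$ or $t\ge k^3$. The central step is the following estimate.

**Lemma 7.** *Let $\mu^*<1$, $\Delta_i>0$, $g=\min(\Delta_i,v)$ and $\epsilon=g/(100L)$. If $t\ge24kh(\epsilon)L$, then*

$$\mathbb P(I_t=i,\ G(\epsilon))\le\frac{C\mu^*L^2}{t\Delta_i^2}.$$

*Proof.* Write $\tau_n=\tau_{i,n}$, $\ell_n=\ell_{i,n}$, $V_n=V_{i,n}(y_-)$ and $N(s)=N_i(s)$. On $G_1$, pulling arm $i$ requires $\theta_{i,t}>y_-$. Since $G_2\in\mathcal F_t$,

$$\begin{aligned}\mathbb P(I_t=i,\ G(\epsilon))\le\mathbb E[V_{N(t)};G_2]&\le\frac2t\sum_{s<t}\mathbb E[V_{N(t)};\,\Theta_s\le y_+]\\&\le\frac2t\sum_{s<t}\mathbb E[V_{N(s)};\,\Theta_s\le y_+].\end{aligned}\tag{6}$$

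The last step uses Lemma 1 and (3). It replaces a statement about round $t$ by a cumulative sum.

Let $h_i=36(v+\Delta_i)/\Delta_i^2$ and $n_0=\lceil h_iL\rceil\le2h_iL$. Call $n$ *regular* if

$$n<n_0,\qquad V_n\ge\eta,\qquad\tau_n(\mu_i)\ge\eta^3.$$

Regularity depends only on tape $i$.

*Irregular counts.* We show that violating any one condition contributes at most $\eta$ to each expectation in the last sum of (6).

For the first condition, apply Lemma 3(a) to $[\mu_i,y_-]$. This interval has length at least $\Delta_i/2$, and $b(1-b)\le v+\Delta_i$ on it. For the second condition the claim is immediate.

The third condition always holds if $\mu_i=0$. Otherwise $M_n=\int_0^{\mu_i}\ell_n(x)\,dx/\ell_n(\mu_i)$ is a martingale with $M_0=\mu_i$, and

$$\int_{\mu_i}^1\frac{\ell_n(x)}{\ell_n(\mu_i)}\,dx\ge\int_{\mu_i}^1\Big(\frac{1-x}{1-\mu_i}\Big)^ndx=\frac{1-\mu_i}{n+1}.$$

Thus $1/\tau_n(\mu_i)\le1+(n+1)M_n/(1-\mu_i)$. Using (3) and $t\ge h(\epsilon)\ge1/v$, we get

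$$\mathbb E\frac1{\tau_{N(s)}(\mu_i)}\le1+\frac{w}{1-\mu^*}\le1+w^2\le\eta^{-2}.$$

By Markov's inequality the third condition fails with probability at most $\eta$. This suffices because $V_n\le1$.

*Regular counts.* We have $h_ig^2\le72v$, so $n_0L\epsilon^2\le144v/10^4\le v/64$. A regular $n$ also has $\tau_n(y_-)\ge\eta^4$, so Lemma 5 applies. By Lemma 2, the regular counts contribute in total at most

$$\sum_{n<n_0}\mathbb E\Big[\frac{V_n}{\tau_n(y_+)};\,n\text{ regular}\Big]\le e^9\sum_{n<n_0}\mathbb E\min\Big\{\frac1{\tau_n(\mu_i)},\eta^{-3}\Big\}.$$

Let $U$ be the distribution function of $\mathrm{Bin}(n,\mu_i)$, evaluated at the observed number of successes. Then $\mathbb P(U\le z)\le z$, and (1) gives $\tau_n(\mu_i)\ge(1-\mu_i)U$. Integrating the tail bounds each expectation on the right by $1+3L/(1-\mu_i)$.

Substituting in (6) gives

$$\mathbb P(I_t=i,\ G(\epsilon))\le6\eta+\frac{C(v+\Delta_i)L^2}{t\Delta_i^2(1-\mu_i)}.$$

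Finally, $v+\Delta_i\le2\mu^*(1-\mu_i)$ and $\eta\le1/w\le\mu^*/(t\Delta_i^2)$. ∎

*Proof of Theorem 6.* For $0<g\le v$ and $\epsilon=g/(100L)$, we have $h(\epsilon)\le CvL^2/g^2$. So there is a constant $C_0$ such that $tg^2\ge C_0kvL^3$ implies the condition on $t$ in Lemmas 4 and 7. In that case $\mathbb P(G(\epsilon)^c)\le CvL^3/(tg^2)$. Let $\gamma=\sqrt{C_0k\mu^*L^3/t}$ and $\nu=1-\mu^*$.

Suppose first that $tv\ge C_0kL^3$. Then Lemma 7 applies to every arm with $\Delta_i\ge\gamma$. All arms with $\Delta_i>v$ share one good event. Hence

$$\mathbb E[\Delta_{I_t};\,\Delta_{I_t}\ge\gamma]\le\sum_{\Delta_i\ge\gamma}\frac{C\mu^*L^2}{t\Delta_i}+\sum_{\gamma\le\Delta_i\le v}\frac{CvL^3}{t\Delta_i}+\mu^*\frac{CL^3}{tv}.$$

For large $t$ every positive gap exceeds $\gamma$, which proves (5). For any $t$ in this case, we obtain

$$r_t\le C\gamma+\frac{CL^3}{t\nu}.\tag{7}$$

If instead $tv<C_0kL^3$, then $r_t\le\mu^*\le C_0kL^3/(t\nu)$. This proves (4) with $1/\nu$ in place of the minimum.

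It remains to treat $\nu<1/k$, where $\mu^*\ge1/2$. Put

$$\delta=\sqrt{L^3/(kt)}+C_1kL^3/t,\qquad C_1=\max(2C_0,864).$$

It suffices to show $r_t\le Ck\delta$, so we may assume $\delta\le1/6$. If $\nu\ge\delta$, then $tv\ge C_0kL^3$ and (7) gives the claim.

If $\nu<\delta$, take $\epsilon=\delta$. Then $h(\epsilon)\le36/\delta$, so Lemma 4 applies, and $1-y_-\le4\delta$. For an arm with $\mu_i<y_-$, Lemma 1 and (3) give

$$\mathbb P(\theta_{i,t}>y_-)\le V_{i,0}(y_-)=\frac{1-y_-}{1-\mu_i}\le\frac{4\delta}{\Delta_i}.$$

All other arms have gap at most $3\delta$. Therefore $r_t\le CL/(t\delta)+3\delta+4k\delta\le Ck\delta$. ∎

The second term of (4) cannot be dropped, even at the cost of more logarithms. Appendix B proves the following.

**Proposition 8.** *Let $k$ be a sufficiently large multiple of $8$. Let half the arms have mean $0$ and half have mean $1-k^{-1/9}$. Then $r_t\ge c/\log^3k$ for some $t\in[\frac12k^{10/9},2k^{10/9}]$.*

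At this round $\sqrt{k/t}=O(k^{-1/18})$.

## 7 A Floor on the Expected Reward

For $p\le0$ we must also control the early rounds, where (4) is vacuous.

**Theorem 9.** *For every instance and every $t\ge1$, Thompson sampling satisfies $m_t\ge c\mu^*/k^6$.*

*Proof.* Recall that $w=\mu^*t$. By (4), we have $m_t\ge\mu^*/2$ unless

$$w\le Ck\log^3(ek)\ \text{ if }\mu^*\le\tfrac12,\qquad w\le Ck^2\log^3(ek)\ \text{ if }\mu^*>\tfrac12.\tag{8}$$

We may therefore assume (8).

**Step 1: a conditional bound.** Let $s\le t$. Suppose that no success has occurred before round $s$ and that arm $1$ is then a least-pulled arm. With $a=N_1(s)+1$, we claim that

$$\mathbb E[\mu_{I_t}\mid\mathcal F_s]\ge\frac{\mu^*a}{8kt(1+2w)}.\tag{9}$$

Let $\mathcal W=\{j\ne1:\mu_j\le1/(2t)\}$. Every arm outside $\mathcal W$ has mean at least $\mu^*/(1+2w)$, so we may assume $\mathcal W\ne\emptyset$. For $u\ge s$, define

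$$Y_u=\max_{j\in\mathcal W}\theta_{j,u},\qquad\psi_u=\mathbb P(\theta_{1,u}>Y_u\mid\mathcal F_u).$$

Then $\mathbb P(I_u=1\mid\mathcal F_u)\le\psi_u\le\mathbb P(I_u\notin\mathcal W\mid\mathcal F_u)$. In round $s$ the posterior of arm $1$ stochastically dominates all others, so $\psi_s\ge1/k$.

Let $J_u$ indicate that no arm of $\mathcal W$ has had a success before round $u$. A union bound gives $\mathbb E[J_t\mid\mathcal F_s]\ge1/2$.

The quantity $J_u/\psi_u$ can increase only through a failure of arm $1$. By (1), such a failure multiplies the tail $\tau(y)$ of arm $1$ by at least $1-y$. Both $\tau(y)$ and $1-y$ decrease in $y$, so Chebyshev's association inequality gives

$$\psi_{u+1}\ge\mathbb E[(1-Y_u)\tau(Y_u)\mid\mathcal F_u]\ge\mathbb E[1-Y_u\mid\mathcal F_u]\,\psi_u.$$

When $J_u=1$, each $-\log(1-\theta_{j,u})$ with $j\in\mathcal W$ is exponential with rate $N_j(u)+1\ge a$. The maximum of $k-1$ independent exponentials of rate $a$ is distributed as a sum of independent exponentials of rates $a,2a,\dots,(k-1)a$. Hence

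$$\frac1{\mathbb E[1-Y_u\mid\mathcal F_u]}\le\prod_{j=1}^{k-1}\Big(1+\frac1{ja}\Big)\le1+\frac ka.$$

The last step holds because the product is convex in $1/a\in[0,1]$, with endpoint values $1$ and $k$.

Arm $1$ is pulled with probability at most $\psi_u$, so $J_u/\psi_u$ grows by at most $k/a$ per round in expectation. Thus $\mathbb E[J_t/\psi_t\mid\mathcal F_s]\le k+kt/a\le2kt/a$. By Cauchy–Schwarz, $\mathbb E[\psi_t\mid\mathcal F_s]\ge a/(8kt)$. This proves (9).

**Step 2: $\mu^*>1/2$.** Take $s=a=1$. Then (8) and (9) give $m_t\ge c\mu^*/(k^5\log^6(ek))$.

**Step 3: $\mu^*\le1/2$.** Let $H_k=\sum_{j\le k}1/j$, and take

$$s=\min\{t,\lceil1/(4\mu^*)\rceil\}\ge\frac t{1+4w},\qquad a_0=\frac s{8kH_k}.$$

First consider the instance in which all means are zero. There the algorithm pulls the arm with the largest of $k$ independent exponentials of rates $N_j+1$.

Call a round *unbalanced* if some rate is at most $a_0$. The exponentials with rates at least $2H_ka_0$ have expected maximum at most $1/(2a_0)$. So in an unbalanced round one of them wins with probability at most $1/2$. Arms with smaller rates can be pulled at most $2kH_ka_0$ times in total. The expected number of unbalanced rounds is therefore at most $4kH_ka_0=s/2$.

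If round $s$ is unbalanced, so are all earlier rounds. This event thus has probability at most $1/2$. By symmetry, with probability at least $1/(2k)$, arm $1$ is least-pulled in round $s$ and $a>a_0$.

On the actual instance, each history of $s-1$ failures has at least $(1-\mu^*)^{s-1}\ge3/4$ times its probability on the zero instance. By (9) and (8),

$$m_t\ge\frac3{8k}\cdot\frac{\mu^*a_0}{8kt(1+2w)}\ge\frac{c\mu^*}{k^3H_k(1+w)^2}\ge\frac{c\mu^*}{k^5\log^7(ek)}.$$

In both cases the logarithmic factor is at most $Ck$. ∎

## 8 Regret Analysis of $p$-Mean Regret for $p\le1$

**Theorem 10.** *Let $p\le1$ and $q=\max(0,-p)$. For every instance and every $T$, Thompson sampling satisfies*

$$R^1_T\le R^p_T\le R^1_T+\frac{C\,(Ck^6)^q\,k^2\log^4(kT)}{T}.$$

*It also satisfies $R^0_T\le C(\log k)R^1_T$. For fixed $p$ and a fixed instance with $\mu^*<1$, we have $R^p_T-R^1_T=O(1/T)$.*

*Proof.* By monotonicity in $p$, it suffices to treat $p=-q\le0$. Let $x_t=m_t/\mu^*$. Theorem 9 gives $x_t\in[\alpha,1]$ with $\alpha=c/k^6$.

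Define $\varphi(x)=\int_x^1z^{-q-1}dz\ge1-x$. The $p$-mean $\bar x$ of $x_1,\dots,x_T$ satisfies $\varphi(\bar x)=\frac1T\sum_t\varphi(x_t)$. Therefore

$$R_T^p=\mu^*(1-\bar x)\le\frac{\mu^*}T\sum_{t\le T}\varphi(x_t).$$

Since $x\log(1/x)\le1-x$, we have $\log(1/x)\le(1-x)\log(e/\alpha)$ on $[\alpha,1]$. For $q=0$ this gives $R^0_T\le C(\log k)R^1_T$.

For general $q$, the inequality $1-z^{1+q}\le(1+q)(1-z)$ gives

$$\varphi(x)-(1-x)\le(1+q)\alpha^{-q}\int_x^1\frac{1-z}z\,dz\le(e/\alpha)^q\log(e/\alpha)\,(1-x)^2.$$

Consequently,

$$R^p_T-R^1_T\le\frac{(e/\alpha)^q\log(e/\alpha)}T\sum_{t\le T}\frac{r_t^2}{\mu^*}.\tag{10}$$

By (4), $r_t\le C\sqrt{k\mu^*\log^3(eT)/t}+\min(\mu^*,K/t)$ with $K=Ck^2\log^3(eT)$. Comparison with an integral gives $\sum_t\min(\mu^*,K/t)^2\le2\mu^*K$. The sum in (10) is thus at most $Ck\log^4(eT)+4K$, which proves the first claim.

On a fixed instance with $\mu^*<1$, the bound (5) makes $\sum_tr_t^2$ finite. The last claim then follows from (10). ∎

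**Corollary 11.** *Let $T\ge2$.*

*(i) For $0\le p\le1$, Thompson sampling has $R^p_T\le C\log k\,\sqrt{k\log T/T}$.*

*(ii) If $T\ge k^{16}$, it has $R^p_T\le C\sqrt{k\log T/T}$ for all $p\in[-c\log T/\log k,\,1]$. For $p\le-2\log T/\log k$, every algorithm has $R^p_T\ge1/4$ on some instance.*

*(iii) On the instances of Fact B and for every $p\le1$, it has*

$$\lim_{T\to\infty}\frac{TR^p_T}{\log T}=\sum_{i\ne1}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu^*)}.$$

*This constant is optimal in the sense of Fact B.*

*Proof.* Parts (i) and (iii) follow from Theorem 10, Facts A and B, and $R^p_T\ge R^1_T$. For (ii), a small enough $c$ ensures $(Ck^6)^q\le T^{1/4}$, while $k^2\log^4(kT)\le CT^{1/4}$.

For the lower bound, give reward $1$ to the arm least likely to be pulled first and reward $0$ to the others. Then $m_1\le1/k$, so the $p$-mean is at most $T^{1/q}/k\le k^{-1/2}$. ∎

**Remark (short horizons).** The last instance forces regret at least $1-(1+(k^q-1)/T)^{-1/q}$ on every algorithm. So a term $k^{\Omega(q)}/T$ is unavoidable.

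Thompson sampling pays more than this. In rounds $t\le k/2$ of that instance, at least $k/2$ zero arms are unpulled, so the good arm wins with probability at most $2(S_1+1)/k$. Hence $\mathbb E[S_1+1]\le e$ and $m_t\le2e/k$. For fixed $q>0$ and large $k$, its regret therefore stays constant until $T$ is of order $k^{1+q}$. UCB-HARE needs only about $k^{\max(1,q)}$ rounds, so Thompson sampling is not minimax optimal for negative $p$ at short horizons.

## 9 Conclusion

Thompson sampling has a near-minimax guarantee for each individual round, apart from early rounds on instances with $\mu^*$ close to $1$. As a result, one run of the algorithm has near-optimal long-horizon $p$-mean regret for every $p$.

We have not optimized the constants or the logarithmic factors. The correct power of $k$ in the $1/T$ term lies between $1+q$ and $2+6q$ and remains open. Lemma 1 does not use the form of the prior, which suggests studying other priors and reward families by the same method.

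## Appendix A: Proofs of the Supporting Lemmas

**Proof of Lemma 2.** Consider the rounds with $N_i(s)=n$ in which all other samples are at most $y$. In each of them, $\theta_{i,s}>y$ holds independently with probability $\tau_{i,n}(y)$. The first time this happens, arm $i$ is pulled and its count increases. The number of rounds to be counted is therefore dominated by a geometric variable with mean $1/\tau_{i,n}(y)-1$. ∎

**Proof of Lemma 3.** Let $B$ be the middle third of $[x,x+\epsilon]$. Take $A=(x+\epsilon,1]$ in (a), and $A=[0,x]$ in (b) and (c). In (c) take $i=1$. The claims are trivial if $|A|=0$.

Let $Z_n=\pi_{i,n}(A)/\pi_{i,n}(B)$, which is a supermartingale by Lemma 1. By Cauchy–Schwarz,

$$Z_n\le\frac1{|B|^2}\int_B\int_A\frac{\ell_{i,n}(a)}{\ell_{i,n}(b)}\,da\,db.$$

The expectation of the integrand is the $n$-th power of the nonnegative quantity (2). If $a$ is at distance $z\epsilon/3$ from $B$, then $(a-b)(b-\mu_i)\ge z\epsilon^2/9$, so this quantity is at most $1-z/h$. Hence, for every $n\ge0$,

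$$\mathbb EZ_n\le\int_1^{1+3|A|/\epsilon}(1-z/h)^n\,dz.\tag{11}$$

For $n\ge h$ this is at most $(h/n)e^{-n/h}\le e^{-n/h}$.

In (a) we have $V_{i,n}(x+\epsilon)\le Z_n$, and in (b) we have $\pi_{i,n}(A)\le Z_n$. Both claims follow from (3). In (c) we have $1/\tau_{1,n}(x)-1\le Z_n$. Apply Lemma 2 and sum (11) over $n\ge0$ to obtain $h\log(1+3x/\epsilon)$. ∎

**Proof of Lemma 4.** Write $h=h(\epsilon)$. Since $b(1-b)$ is $1$-Lipschitz, $h$ is admissible in Lemma 3 for every interval of length $\epsilon$ inside $[y_-,y_+]\cap[0,1]$. From $h\ge27/\epsilon\ge1/\mu^*$ and $t\ge kh$, we get

$$k\eta\le1,\qquad\eta\le h/t,\qquad3\mu^*/\epsilon\le w.$$

Let $n=\lceil2hL\rceil$, so that $e^{-n/h}\le\eta^2$. Call round $s$ *early* if $N_{I_s}(s)<n$. There are at most $kn\le t/8$ early rounds.

*The event $G_2$.* It holds surely if $y_+\ge1$. Otherwise, by Lemma 3(a), the probability that a given round is non-early and has $\Theta_s>y_+$ is at most $k\eta^2\le\eta$. With probability at least $1-4\eta$, at most $t/4$ rounds $s<t$ are of this kind. Then at least $t-1-t/8-t/4\ge t/2$ rounds $s<t$ have $\Theta_s\le y_+$.

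*The event $G_1$.* Call arm $i$ *good* if $\mu_i\ge\mu^*-2\epsilon$. By Lemma 3(b), the probability that $G_1$ fails while some good arm has $N_i(t)\ge n$ is at most $k\eta^2\le\eta$.

Suppose no good arm has $N_i(t)\ge n$. Then each non-early round $s\le t$ either has $\Theta_s\le\mu^*-\epsilon$, or pulls an arm that is not good with a sample above $\mu^*-\epsilon$. By Lemma 3(c) and (a), the expected number of such non-early rounds is at most $hL+t\eta$. There must be at least $7t/8$ of them, which has probability at most $\frac87(hL/t+\eta)$.

The three failure probabilities sum to at most $8hL/t$. ∎

**Proof of Lemma 5.** Write $\tau_\pm=\tau_{i,n}(y_\pm)$. By (1), these are the probabilities of the same event under $n+1$ Bernoulli trials with parameters $y_\pm$.

Write the likelihood ratio of $y_-$ to $y_+$ for one trial as $1+\xi$. Since $y_+(1-y_+)\ge v/2$, under $y_+$ we have

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le32\epsilon^2/v,\qquad|\xi|\le8\epsilon/v\le1/L.$$

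Therefore $\mathbb E(1+\xi)^L\le\mathbb Ee^{L\xi}\le\exp(32L^2\epsilon^2/v)$. Hölder's inequality gives

$$\tau_-\le\exp\big(32(n+1)L\epsilon^2/v\big)\,\tau_+^{1-1/L}\le e^{1/2}\tau_+^{1-1/L}.$$

Hence $(\tau_-/\tau_+)^{1-1/L}\le e^{1/2}\tau_-^{-1/L}\le e^{9/2}$. The claim follows because $L\ge2$. ∎

## Appendix B: Proof of Proposition 8

We show that many zero arms receive their second pull in one short, deterministic window. Put

$$\nu=k^{-1/9},\qquad D=\lceil4\nu^{-1}\log k\rceil,\qquad\delta=k^{-1/2}\log k.$$

Call the arms of mean $1-\nu$ *good*. Below, "with high probability" means with probability $1-o(1)$ as $k\to\infty$.

Let $W$ be the total number of entries on the good arms' tapes, up to and including the second failure of each. It has mean $k/\nu$ and variance at most $k/\nu^2$. With high probability, $|W-k/\nu|\le k$ and no tape has $D$ consecutive successes among its first $k^2$ entries. We restrict all expectations to such tapes. During the first $k^2$ rounds, an arm with $N$ pulls and $F$ failures then has $N+1\le(F+1)D$.

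Call the second pull of a zero arm *marked*. The *opening* consists of the rounds $s\le2k/\nu$ that are preceded by fewer than $k/4$ marked pulls. In each such round, at least $k/4$ zero arms have at most one failure. Each of their samples exceeds $1-\delta$ with probability at least $\delta^2$. So with high probability $\Theta_s>1-\delta$ throughout the opening.

**The $(k/4)$-th marked pull is not late.** By (1), the sample of an arm with $F\ge2$ failures exceeds $1-\delta$ with probability

$$\mathbb P(\mathrm{Bin}(N+1,\delta)\ge F+1)\le(eD\delta)^{F+1}\le(eD\delta)^3.$$

The expected number of such samples in the opening is at most $(2k^2/\nu)(eD\delta)^3=O(k^{17/18}\log^6k)$. With high probability, these arms therefore receive at most $k$ pulls in the opening.

Arms with fewer than two failures receive at most $W+k$ pulls. Thus the opening ends by round $k/\nu+3k$, and it ends with the $(k/4)$-th marked pull.

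**The $(k/8)$-th marked pull is not early.** Fix a good arm $i$ with $S$ successes and $F\le1$ failures, and a zero arm $j$ with one failure. On $(1-\delta,1)$ we have $x^S\ge1/2$, because $S\le2D$. On this interval, the ratio of their posterior densities $f_i/f_j$ is at least

$$\rho=\begin{cases}1/(4\delta),&F=0,\\ (S+1)(S+2)/4,&F=1.\end{cases}$$

Their distribution functions satisfy $\Phi_i\le\Phi_j$. Let $\Phi$ be the distribution function of the largest remaining sample. Conditioned on the history,

$$\mathbb P(I_s=j,\ \Theta_s>1-\delta)=\int_{1-\delta}^1f_j\Phi_i\Phi\le\frac1\rho\int_0^1f_i\Phi_j\Phi=\frac{\mathbb P(I_s=i)}\rho.$$

Arm $i$ is pulled at most once in each state $(S,F)$. Let $Q$ be its number of successes before its first failure. Given the tapes, the expected number of marked pulls with $\Theta_s>1-\delta$ that precede its second failure is at most

$$\frac k2\Big(4\delta D+\sum_{S\ge Q}\frac4{(S+1)(S+2)}\Big)=2k\Big(\delta D+\frac1{Q+1}\Big).$$

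Since $\mathbb E[1/(Q+1)]=\nu\log(1/\nu)/(1-\nu)$ and $\delta D\le\nu$, this has mean $O(k\nu\log k)$. By Markov's inequality, the count reaches $k/8$ with probability $O(\nu\log k)$.

A second application of Markov's inequality shows that, with high probability, at most $k\nu\log^2k$ good arms lack their second failure at the $(k/8)$-th marked pull. Each accounts for at most $2D$ of the entries in $W$. That pull therefore occurs after round

$$W-2Dk\nu\log^2k\ge k/\nu-10k\log^3k.$$

With high probability, the fixed window $[k/\nu-10k\log^3k,\ k/\nu+3k]$ thus contains at least $k/8$ pulls of zero arms. Each has gap $1-\nu$, so some round $t$ in the window has $r_t\ge c/\log^3k$. ∎
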